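# A SHORT PROOF OF A CORRECTED LIMIT THEOREM FOR CONVEX MIXTURES IMPUTATION WITH A SCALAR COVARIATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ning, Liou and Cheng (2019) stated that two estimators of a mean, built by mixing kernel and nearest neighbor imputation, have a common normal limit. We show that this theorem is false as published, and give a short, self-contained proof of a corrected version for a scalar covariate and a fixed number of neighbors. To the original conditions we add that the kernel is bounded and stays away from zero near the origin, and that the covariate has a density with finite fourth moment and finite weighted variation. Both estimators are then asymptotically normal, with explicit variances that differ in general from the published one and, for two or more neighbors, from each other. An example shows that some condition on the covariate is unavoidable.

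*Key words and phrases:* Asymptotic normality, convex mixtures estimation, kernel regression imputation, missing at random, nearest neighbor imputation, Poisson approximation.

## 1. Introduction

A missing response is often replaced by a local average of observed responses. The average may be taken over a window of fixed width, as in kernel regression (KR) imputation (Cheng (1994)), or over the $k$ nearest respondents, as in $k$-NN imputation (Ning and Cheng (2012)). Ning, Liou and Cheng (2019), hereafter NLC, proposed mixing the two averages according to the estimated response probability.

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,\delta)$, with $X$ real. Unit $i$ is a respondent, and $Y_i$ is seen, when $\delta_i=1$. Throughout, the responses are missing at random (MAR):

$$P(\delta=1\mid X,Y)=p(X). \tag{1.1}$$

Write $\mu=EY$, $m(x)=E(Y\mid X=x)$, $\sigma^2(x)=Var(Y\mid X=x)$ and $q=1-p$. For a kernel $W$ and bandwidth $h$, put $\omega_{ij}=W((X_i-X_j)/h)$ and

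$$D_i=\sum_j\omega_{ij},\qquad G_i=\sum_j\omega_{ij}\delta_j,\qquad w_i=\frac{G_i}{D_i},\qquad \hat m_{KR}(X_i)=\frac1{G_i}\sum_j\omega_{ij}\delta_jY_j .$$

Let $\hat m_{kNN}(X_i)$ be the mean response of the $k$ respondents nearest to $X_i$. These include unit $i$ itself if $\delta_i=1$. With

$$\hat m_{CM}(X_i)=w_i\hat m_{KR}(X_i)+(1-w_i)\hat m_{kNN}(X_i),$$

the convex mixtures (CM) estimator and its inverse probability weighted version (CMIPW) both have the form

$$\hat\mu=\frac1n\sum_{i=1}^n\{a_iY_i+(1-a_i)\hat m_{CM}(X_i)\},\qquad a_i=\begin{cases}\delta_i&\text{for }\hat\mu_{CM},\\ \delta_i/w_i&\text{for }\hat\mu_{CMIPW}.\end{cases} \tag{1.2}$$

We set $0/0=0$, and define the estimators arbitrarily if there are fewer than $k$ respondents.

Theorem 1 of NLC asserts that, under the conditions (W), (H) and (S) recalled in the Appendix, $\sqrt n(\hat\mu-\mu)$ has in both cases a centered normal limit with variance

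$$\sigma^2_{KR}+\frac1k\Big(1+\frac1k\Big)E\{\sigma^2(X)q^3(X)\},\qquad\text{where }\ \sigma^2_{KR}=Var(m(X))+E\Big\{\frac{\sigma^2(X)}{p(X)}\Big\}. \tag{1.3}$$

This assertion is false, so it cannot be proved as published. The variance is incorrect, the two estimators generally have different limits when $k\ge2$, and the three conditions alone do not even give $\hat\mu_{CM}$ a root-$n$ rate. We prove a corrected theorem for both estimators, under one added condition on the kernel and one on the law of $X$. The covariate is scalar, which is the case for which NLC formulate (H).

The closest earlier work concerns matching estimators. Abadie and Imbens (2006) wrote these in terms of the number of times each unit is used as a match, proved a central limit theorem with random normalization, and computed the limiting variance for a scalar covariate. Chen and Han (2026) obtained the unnormalized limit in every dimension, after removal of the bias. Both papers assume a compact support and a density bounded away from zero, and neither treats a mixture with kernel weights. Error bounds for matching on unbounded supports are given by Viel (2026).

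Several of our tools are borrowed. The match counts and the conditional use of Lindeberg's theorem follow Abadie and Imbens (2006). Deriving a law of large numbers from Poisson limits at two points is the method of Penrose and Yukich (2003), and a similar step is used for matching by Zeng et al. (2026). Lin and Han (2022) showed that the column sums of a smoother estimate inverse probability weights. The covering bound in Lemma 1 is of the kind used by Devroye and Wagner (1980), and Lemma 2 uses standard $L_1$ estimates (Devroye and Györfi (1985)). Counts of shared neighbors were studied by Schilling (1986).

Section 2 states the corrected theorem and three lemmas. Section 3 gives two counterexamples to the published statement, and Section 4 discusses the scope of the result. The original conditions and the proofs of the results in Section 2 are in the Appendix.

## 2. Limit Theory for Convex Mixtures Imputation

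The two added conditions are as follows.

**(W′)** $W$ is bounded, and is bounded away from zero on a neighborhood of the origin.

**(D)** $X$ has a density $f$ with $EX^4<\infty$ and $\int(1+|x|)\,|df(x)|<\infty$, where $|df|$ is the total variation measure of $f$ on the line.

The Epanechnikov kernel used by NLC satisfies (W′). Condition (D) holds for every bounded density with a finite fourth moment and finitely many monotone pieces. It thus allows normal and exponential covariates, jumps in the density, and gaps in the support.

**Theorem 1.** *Let $X$ be scalar and $k\ge1$ be fixed. Assume (1.1), (W), (H), (S), (W′) and (D). Then, in distribution,*

$$\sqrt n(\hat\mu_{CM}-\mu)\to N(0,\sigma^2_{CM}),\qquad \sqrt n(\hat\mu_{CMIPW}-\mu)\to N(0,\sigma^2_{CMIPW}),$$

*where*

$$\sigma^2_{CM}=\sigma^2_{KR}+\frac1{2k}E\left[\frac{\sigma^2(X)q^3(X)\{1+p(X)\}}{p(X)}\right], \tag{2.1}$$

$$\sigma^2_{CMIPW}=\sigma^2_{CM}+\frac{k-1}{2k^2}E\left\{\frac{\sigma^2(X)q^4(X)}{p(X)}\right\}. \tag{2.2}$$

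*The requirement $nh^2\to\infty$ in (H) can be weakened to $nh\to\infty$.*

The two variances agree exactly when $k=1$ or $\sigma^2(X)q(X)=0$ almost surely. For comparison, the excess variance contributed by one treatment arm in pure matching is $E\{\sigma^2(1-p^2)/p\}/(2k)$ (Abadie and Imbens (2006, Thm. 5)). The excess in (2.1) has the same integrand multiplied by $q^2$, the square of the mixing weight.

The proof treats both estimators at once. Put $b_i=1-a_i$, $m_i=m(X_i)$, $\varepsilon_i=Y_i-m_i$ and $S_{ij}=\omega_{ij}/D_i$. Let $T_{ij}=\delta_j/k$ if fewer than $k$ respondents are strictly closer to $X_i$ than $X_j$ is, and $T_{ij}=0$ otherwise. The denominator $G_i$ cancels in $w_i\hat m_{KR}(X_i)$, so

$$\hat m_{CM}(X_i)=\sum_jA_{ij}Y_j,\qquad A_{ij}=\delta_jS_{ij}+(1-w_i)T_{ij},\qquad \sum_jA_{ij}=1 .$$

This holds almost surely on the event that there are at least $k$ respondents, whose probability tends to one. On that event, substituting $Y_j=m_j+\varepsilon_j$ in (1.2) gives

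$$\sqrt n(\hat\mu-\mu)=\frac1{\sqrt n}\sum_j(m_j-\mu)+\frac1{\sqrt n}\sum_jL_j\varepsilon_j+\sqrt n\,B, \tag{2.3}$$

where

$$L_j=a_j+\sum_ib_iA_{ij},\qquad B=\frac1n\sum_{i,j}b_iA_{ij}(m_j-m_i).$$

The weight $L_j$ depends only on the covariates and response indicators, and it vanishes when $\delta_j=0$.

The following lemmas are stated under the conditions of Theorem 1. Let $R_i$ be the rank of $X_i$, and let $\|\cdot\|_r$ denote the $L^r$ norm conditional on $\mathcal X=(X_1,\ldots,X_n)$.

**Lemma 1.** *For each $r\ge1$ there are constants $C<\infty$ and $\gamma<1$ such that, for all $n,i,j$ and all distinct covariate values,*

$$\|b_iT_{ij}\|_r\le C\gamma^{|R_i-R_j|},\qquad \|L_j\|_r\le C .$$

**Lemma 2.** *$\sqrt n\,B\to0$ in probability.*

**Lemma 3.** *Let $x\ne y$ be points at which $f$ is positive and continuous. Given $X_1=x$, $X_2=y$ and $\delta_1=\delta_2=1$, the pair $(L_1,L_2)$ converges in distribution to a pair $(\Lambda_x,\Lambda_y)$ of independent variables. With $p$ and $q$ evaluated at $x$,*

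$$p\,E\Lambda_x^2=\frac1p+\frac{q^3(1+p)}{2kp}+\frac{k-1}{2k^2}\,pq^2(\theta-1)^2, \tag{2.4}$$

*where $\theta=1$ for CM and $\theta=1/p$ for CMIPW. The same formula holds at $y$.*

## 3. Counterexamples to the Published Statement

Both cases use the Epanechnikov kernel and $h=n^{-1/3}$, so (W), (W′) and (H) hold.

### 3.1. Case 1: the variance

Let $X$, $Y$ and $\delta$ be independent, with $X$ uniform on $(0,1)$, $Y$ standard normal and $p\equiv1/5$. Take $k=2$. Conditions (S) and (D) hold, and $\sigma^2_{KR}=5$. Formula (1.3) and Theorem 1 give the following limiting variances.

| Published value for both estimators | $\hat\mu_{CM}$ | $\hat\mu_{CMIPW}$ |
|:---:|:---:|:---:|
| 5.384 | 5.768 | 6.024 |

For any $k$ and any constant $p<1$ in this model, (1.3) agrees with (2.1) only if $p=k/(k+2)$. The published formula therefore fails for every $k$.

The discrepancy can be traced to display (A.7) of NLC. There the variance of the nearest neighbor term is given as $E(\sigma^2q^3)/k+E(\sigma^2q^3/p)$. The moments in (A.4) below give $E(\sigma^2q^3)/k+\{1+1/(2k)\}E(\sigma^2q^4/p)$ instead.

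### 3.2. Case 2: the rate

Let $m$ be a smooth function of period 4 with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,3]$. Put $Y=m(X)$ and $p=1-m/2$, so that (S) holds. For $l\ge1$, let $X$ fall in $I_l=[2l,2l+1]$ with probability proportional to $l^{-3/2}$, and be uniform there. Nonrespondents occur only for even $l$, where $Y=1$. Hence no imputed value exceeds the true one.

Call an even $l\in[n^{2/3},2n^{2/3}]$ *bad* if $I_l$ contains exactly one unit, that unit is a nonrespondent, and $I_{l+1}$ contains at least $k$ units. Since $h<1$, such a nonrespondent has $w_i=0$. Its $k$ nearest respondents lie in $I_{l-1}\cup I_{l+1}$, so it is imputed by 0.

Both $I_l$ and $I_{l+1}$ have probability of exact order $1/n$. Each even $l$ in the range is therefore bad with probability bounded away from zero. For large $n$, the number of bad $l$ is at most $n^{2/3}$ and has mean at least $cn^{2/3}$, for some $c>0$. It is thus at least $cn^{2/3}/2$ with probability at least $c/2$. Writing $\bar Y$ for the mean of all $n$ responses,

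$$P\big(\bar Y-\hat\mu_{CM}\ge cn^{-1/3}/2\big)\ge c/2 .$$

Since $\bar Y-\mu=O_p(n^{-1/2})$, the sequence $\sqrt n(\hat\mu_{CM}-\mu)$ is not tight. No change of variance can repair the published statement unless its hypotheses are also strengthened.

## 4. Discussion

The argument of NLC imports separate expansions from Cheng (1994) and Ning and Cheng (2012), and then adds up variances and covariances. The present proof needs neither expansion, because each response enters (2.3) through a single weight.

Three devices keep it short. One geometric bound in the ranks controls both the moments of the weights and the nearest neighbor bias. The kernel bias is estimated in $L_1$, which removes the random denominator and any separate treatment of boundaries. The variance comes from one mixed Poisson count and one binomial count, in place of the multinomial expansions that Chen and Han (2026) use in general dimension.

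Case 2 shows that some restriction on $X$ is needed, but we do not claim that (D) and (W′) are the weakest possible conditions. We make no claim for vector covariates, where the nearest neighbor bias need not be negligible (Abadie and Imbens (2006); Viel, Truquet and Yamane (2025)). The convex regression estimator in Theorem 2 of NLC is not examined here.

## Appendix

The conditions of NLC, for a scalar covariate, are the following.

**(W)** $W$ is a symmetric probability density with bounded support. By rescaling $h$, we take the support to lie in $[-1,1]$.

**(H)** $h\to0$, $nh^2\to\infty$ and $nh^4\to0$.

**(S)** $EY^2<\infty$ and $E\{\sigma^2(X)/p(X)\}<\infty$. On an interval containing the support of $X$, the functions $m$, $p$ and $\sigma^2$ have bounded second derivatives, and $0<p_0\le p\le1$.

The bound $p\ge p_0$ is our reading of NLC's verbal requirement that $p$ not decay to zero.

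Below, $C$ denotes a constant that may change from line to line, and $h\le1$. Put $\lambda(x)=1+|x|$ and $g=pf$. Outside the interval in (S), extend $m$ linearly and $p$ by constants. Then $m'$ is Lipschitz on the line, so $|m'|\le C\lambda$. The function $p$ is also Lipschitz, because $p$ and $p''$ are bounded on the interval. Moreover $\sigma^2(X)\le C\lambda^2(X)$, so $E\sigma^4(X)<\infty$.

By (D), $f$ is bounded and is continuous outside a countable set. Since $|g(x+u)-g(x)|\le|f(x+u)-f(x)|+C|u|f(x)$, condition (D) and Fubini's theorem give

$$\int\lambda(x)\,|g(x+u)-g(x)|\,dx\le C|u|,\qquad |u|\le1 . \tag{A.1}$$

### Proof of Lemma 1

Choose $M$ and $c>0$ such that $W\le M$ everywhere and $W\ge c$ on $[-c,c]$. Given $\mathcal X$, the $\delta_i$ are independent, with success probabilities at least $p_0$.

As $\sum_j\omega_{ij}^2\le MD_i$, Hoeffding's inequality gives

$$P(w_i<p_0/2\mid\mathcal X)\le e^{-p_0^2D_i/(2M)} .$$

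Also $\delta_i/w_i\le D_i/c$ always. Hence

$$\|\delta_i/w_i\|_r^r\le(2/p_0)^r+(D_i/c)^re^{-p_0^2D_i/(2M)}\le C,$$

and all conditional moments of $a_i$ and $b_i$ are bounded.

Let $N$ count the respondents strictly between $X_i$ and $X_j$. If $T_{ij}\neq0$ then $N<k$, and

$$P(N<k\mid\mathcal X)\le2^kE(2^{-N}\mid\mathcal X)\le2^k(1-p_0/2)^{|R_i-R_j|-1}.$$

The first claim follows from $\|b_iT_{ij}\|_r\le\|b_i\|_{2r}\|T_{ij}\|_{2r}$.

Cut $[X_j-h,X_j+h]$ into $\lceil2/c\rceil$ pieces of length at most $ch$. If a piece contains $\nu$ units, each of them has $D_i\ge c\nu$, so the piece contributes at most $M/c$ to $\sum_iS_{ij}$. Thus $\sum_iS_{ij}\le C$. Since $S_{ij}$ is a function of $\mathcal X$,

$$\|L_j\|_r\le\|a_j\|_r+\sum_iS_{ij}\|b_i\|_r+\sum_i\|b_iT_{ij}\|_r\le C. \qquad\square$$

### Proof of Lemma 2

Write $B=B_{KR}+B_{NN}$, according to the two terms of $A_{ij}$. A gap between consecutive covariate values is spanned by at most $2t$ ordered pairs with $|R_i-R_j|=t$. By Lemma 1,

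$$E(n|B_{NN}|\mid\mathcal X)\le C\sum_{t\ge1}t\gamma^t\int_{\min X_i}^{\max X_i}|m'(x)|\,dx\le C\max_i\lambda^2(X_i).$$

This is $o_p(\sqrt n)$, because $EX^4<\infty$.

For the kernel term, put $W_h(u)=W(u/h)/h$ and

$$\hat g(x)=\frac1{n-1}\sum_{j\ge2}W_h(X_j-x)\delta_j,\qquad \hat s(x)=\frac1{n-1}\sum_{j\ge2}W_h(X_j-x)\delta_j\{m_j-m(x)\}.$$

The ratio $\beta=|\hat s|/\hat g$ is at most $Ch\lambda$. For both estimators $|b_1|w_1\le1$, so

$$\Big|b_1\sum_j\delta_jS_{1j}(m_j-m_1)\Big|\le\beta(X_1).$$

Now use exchangeability, the independence of $X_1$ and $\beta(\cdot)$, and the inequality $p_0f\le|\hat g-g|+\hat g$. They give

$$E|B_{KR}|\le E\int f\beta\,dx\le C\int\big\{h\lambda\,E|\hat g-g|+E|\hat s|\big\}\,dx . \tag{A.2}$$

Let $\Delta(x)=\int W(t)|g(x+th)-g(x)|\,dt$ and $f_h=W_h*f$. Then $|E\hat g-g|\le\Delta$. By the symmetry of $W$ and the Lipschitz property of $m'$,

$$|E\hat s(x)|=\Big|\int W(t)\{m(x+th)-m(x)\}g(x+th)\,dt\Big|\le Ch\lambda(x)\Delta(x)+Ch^2g(x).$$

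Since $W_h^2\le MW_h/h$, both $h\lambda\hat g$ and $\hat s$ have variance at most $C\lambda^2hf_h/n$.

Finally, $\int\lambda\Delta\le Ch$ by (A.1), and $\int\lambda\sqrt{f_h}\le(\int\lambda^4f_h)^{1/2}(\int\lambda^{-2})^{1/2}\le C$. So (A.2) yields

$$E|B_{KR}|\le C\big(h^2+\sqrt{h/n}\big)=o(n^{-1/2}). \qquad\square$$

### Proof of Lemma 3

All probabilities are conditional as in the statement. We describe $L_1$, with $p$, $q$ and $\theta$ evaluated at $x$. The same description applies to $L_2$ at $y$.

*Kernel weights.* Let $\mathcal I=\{i:|X_i-x|\le h\}$, and condition on $X_i=u$ with $|u-x|\le h$. Apart from at most three bounded terms, $D_i$ and $G_i$ are sums of independent bounded variables. Uniformly in $u$, their means are $nh\{f(x)+o(1)\}$ and $nh\{g(x)+o(1)\}$, and their variances are $O(nh)$.

By Bernstein's inequality, a deviation of $\eta nh$ from the mean has probability at most $2e^{-c_\eta nh}$, with $c_\eta>0$. As $E|\mathcal I|=O(nh)$ and $nh\to\infty$, a union bound shows that, uniformly in $i\in\mathcal I$,

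$$\frac{D_i}{nh}=f(x)+o_p(1),\qquad w_i=p+o_p(1),\qquad a_i=\theta\delta_i+o_p(1). \tag{A.3}$$

Since $\omega_{i1}=\omega_{1i}$, it follows that

$$a_1+\sum_ib_iS_{i1}=\theta+\frac{D_1-\theta G_1}{nhf(x)}+o_p(1)=1+\theta q+o_p(1).$$

*Nearest neighbor weights.* Let $Z_-$ and $Z_+$ be the distances from $x$ to the $k$th respondent strictly to its left and to its right. The respondents strictly closer than $x$ to a point $u>x$ are those in $(x,2u-x)$, and similarly for $u<x$. Therefore $T_{i1}=1/k$ exactly when

$$X_i\in[x-Z_-/2,\ x+Z_+/2].$$

Let $K_n$ and $J_n$ count the nonrespondents and the respondents in this interval.

Fix $\tau>0$. Consider the points $ng(x)(X_i-x)$, $i\ge3$, that fall in $[-\tau,\tau]$, marked by $\delta_i$, together with the corresponding points at $y$. For large $n$ the two windows are disjoint. The total number of points is binomial with a convergent mean. Given that number, the marked points are independent, with a common density that converges uniformly because $f$ and $p$ are continuous at $x$ and $y$.

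The two configurations thus converge in total variation to independent Poisson limits. At $x$, respondents and nonrespondents form independent Poisson processes with rates $1$ and $\rho=q/p$.

The window determines $(K_n,J_n)$ once it contains $k$ respondents on each side. The limiting probability of this event tends to one as $\tau\to\infty$. Hence $(K_n,J_n)$ converges in distribution to its Poisson analog $(K,J)$, jointly with an independent limit at $y$. Also $Z_\pm=O_p(1/n)=o_p(h)$, so with probability tending to one, (A.3) applies to every unit counted. This gives

$$L_1=1+\theta q+\frac qk\{K_n+(1-\theta)J_n\}+o_p(1).$$

The asserted convergence follows, with $\Lambda_x=1+\theta q+(q/k)\{K+(1-\theta)J\}$.

*Moments.* In the limit, the rescaled distances $\Gamma_-$ and $\Gamma_+$ are independent Gamma$(k,1)$ variables. Given the respondent process, $K$ is Poisson with mean $\rho(\Gamma_-+\Gamma_+)/2$.

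Given $\Gamma_\pm$, the $k-1$ nearer respondents on each side are independent and uniform, and each is counted in $J$ with probability $1/2$. The unit at $x$ is always counted. Thus $J-1$ is Binomial$(2k-2,1/2)$, independently of $\Gamma_\pm$ and of $K$, and

$$EK=\rho k,\qquad Var(K)=\rho k+\frac{\rho^2k}2,\qquad EJ=k,\qquad Var(J)=\frac{k-1}2 . \tag{A.4}$$

Consequently $E\Lambda_x=1+q+q\rho=1/p$, and

$$Var(\Lambda_x)=\frac{q^2}{k^2}\Big\{\rho k+\frac{\rho^2k}2+(\theta-1)^2\,\frac{k-1}2\Big\}.$$

Substituting $\rho=q/p$ gives (2.4). $\square$

### Proof of Theorem 1

Let $\ell(x)=E\Lambda_x^2$, which is bounded by (2.4). Put $v=E\{p(X)\sigma^2(X)\ell(X)\}$ and

$$\xi_j=\sigma^2(X_j)\{L_j^2-\delta_j\ell(X_j)\}.$$

Note that $\xi_j=0$ unless $\delta_j=1$. Lemma 3, with the uniform integrability supplied by Lemma 1, shows that $E(\xi_1\xi_2\mid X_1,X_2)\to0$ almost surely. By Lemma 1 again, this conditional expectation is at most $C\sigma^2(X_1)\sigma^2(X_2)$ in absolute value, and $E\xi_1^2\le CE\sigma^4(X)$. Dominated convergence gives

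$$E\Big(\frac1n\sum_j\xi_j\Big)^2\le\frac{E\xi_1^2}n+|E\xi_1\xi_2|\to0 .$$

By the ordinary law of large numbers for $\delta_j\sigma^2(X_j)\ell(X_j)$,

$$\frac1n\sum_jL_j^2\sigma^2(X_j)\to v\quad\text{in probability.} \tag{A.5}$$

Let $\mathcal F$ be generated by all the $(X_i,\delta_i)$, and denote the first two terms on the right of (2.3) by $U_n$ and $V_n$. By (1.1), given $\mathcal F$, the summands of $V_n$ are independent and centered, with total variance equal to the left side of (A.5).

Also by (1.1), $L_1$ and $\varepsilon_1$ are independent given $\mathcal X$. So for each $\eta>0$, Lemma 1 shows that the conditional Lindeberg sum has expectation

$$E\big[L_1^2\varepsilon_1^2\,1\{|L_1\varepsilon_1|>\eta\sqrt n\}\big]\le E\Big[\varepsilon_1^2\min\Big\{L_1^2,\frac{L_1^4\varepsilon_1^2}{\eta^2n}\Big\}\Big]\le C\,E\Big[\varepsilon_1^2\min\Big\{1,\frac{\varepsilon_1^2}{\eta^2n}\Big\}\Big]\to0 .$$

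The Lindeberg–Feller theorem, applied along almost surely convergent subsequences, gives $E(e^{itV_n}\mid\mathcal F)\to e^{-t^2v/2}$ in probability. Since $U_n$ is $\mathcal F$-measurable and obeys the ordinary central limit theorem,

$$Ee^{it(U_n+V_n)}=e^{-t^2v/2}Ee^{itU_n}+o(1)\to\exp\big[-t^2\{Var(m(X))+v\}/2\big].$$

Lemma 2 removes the last term of (2.3). By (2.4), $Var(m(X))+v$ equals (2.1) when $\theta=1$ and (2.2) when $\theta=1/p$. The only properties of the bandwidth used were $nh\to\infty$ and $nh^4\to0$. $\square$

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* **74**, 235–267.

Chen, S. and Han, F. (2026). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758, version of May 2026.

Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data missing at random. *Journal of the American Statistical Association* **89**, 81–87.

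Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

Devroye, L. P. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *The Annals of Statistics* **8**, 231–239.

Lin, Z. and Han, F. (2022). On regression-adjusted imputation estimators of the average treatment effect. arXiv:2212.05424.

Ning, J. H. and Cheng, P. E. (2012). A comparison study of nonparametric imputation methods. *Statistics and Computing* **22**, 273–285.

Ning, J., Liou, M. and Cheng, P. E. (2019). Convex mixtures imputation and applications. *Statistica Sinica* **29**, 329–351.

Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. *The Annals of Applied Probability* **13**, 277–303.

Schilling, M. F. (1986). Mutual and shared neighbor probabilities: finite- and infinite-dimensional results. *Advances in Applied Probability* **18**, 388–405.

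Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.

Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

Zeng, Y., Tong, G., Tong, J., Lu, H., Mukherjee, B. and Li, F. (2026). Where to weight? Estimating population causal effects with weighted double score matching in complex surveys. arXiv:2610.25870.
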